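\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{\LARGE \bf Near-Optimal Package Delivery in Risky Environments for Heterogeneous Fleets of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher sends a fleet of different robots on risky round trips from a depot over many epochs. Demand and risk follow an explicitly given finite Markov chain, routes are chosen at the start of each epoch, and a robot that fails is gone for good. The Bellman equation has a state for every subset of the fleet. We say that one robot dominates another if it has at least the same expected net reward and reward-to-risk ratio on every package profitable for the latter. The width of the fleet is the largest number of pairwise incomparable robots. For every fixed width and $\varepsilon>0$, we compute in polynomial time a policy that earns a $1-\varepsilon$ fraction of the optimal adaptive reward, provided that reward is finite. The fleet may have any size, no two robots need be alike, and the horizon may be infinite. Conversely, a known hardness theorem for online matching implies that, unless $\mathrm{P}=\mathrm{PSPACE}$, the optimal reward has no approximation scheme for unbounded width and no fully polynomial one for width one.
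\end{abstract}

\section{INTRODUCTION}

Robots that carry supplies through a disaster area or a contested region are gradually lost, and each loss reduces what can be delivered later. The robots in such a fleet are rarely interchangeable, since they differ in model, wear, payload and price. A dispatcher must therefore decide which robots to risk today and which to preserve, without knowing tomorrow's demand.

For a single mission, the Team Surviving Orienteers problem addresses the routing of robots that may fail \cite{tso}. When every trip returns to a depot, the single-mission problem is that of scheduling unreliable jobs. It is NP-hard for two identical machines \cite{adps}, and a greedy rule achieves a ratio of $0.8531$ on any number of identical machines \cite{al}. Wilson, Hudack and Sundaram \cite{whs} introduced package delivery over multiple epochs. They solved it for one agent, with a finite or an infinite horizon, by means of a reward-to-risk ratio, and they left multiple agents for future work. With distinct agents, the dispatcher has to keep track of exactly which ones are alive, so there are exponentially many states.

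In this paper, we show that the reward-to-risk ratio also identifies when this state space can be avoided. Together with the expected net reward, it orders the agents by dominance. Let $w$ be the largest number of pairwise incomparable agents and let $N$ be the input length. For any instance with a finite optimum whose demand and risk follow an explicit finite Markov chain, we obtain a $1-\varepsilon$ fraction of the optimal adaptive reward in time $N^{\poly(w/\varepsilon)}$. A fleet of $w$ models, in which every robot has its own level of wear, is one example. Among restrictions on the dominance order that are inherited by subfleets, bounded width is exactly the condition under which the optimum has a polynomial-time approximation scheme (PTAS), unless $\mathrm{P}=\mathrm{PSPACE}$.

The closest results on adaptive policies concern online Bayesian bipartite matching. This is the special case of our problem with at most one package per epoch in which every attempt consumes the agent. Its optimal online value is PSPACE-hard to approximate within some constant \cite{ppsw}, and our lower bounds are short reductions from that theorem. Constant factors are known, such as $0.678$ for independent arrivals \cite{bdpsw}; see \cite{jiang} for Markovian arrivals. Approximation schemes are known for online selection under laminar constraints with bounded depth \cite{anss} or a special arrival order \cite{dp}. In those selection problems, a request has the same value whichever resource serves it, and it consumes capacity deterministically. Here both reward and risk depend on the agent, losses are random, and each epoch contains a scheduling problem.

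We borrow the grouping of ranked resources into geometrically growing classes from work on multiple knapsacks \cite{fknrs}, and the separate treatment of small and large capacities from \cite{anss,dp}. These ideas leave logarithmically many classes and a superpolynomial state space. We then represent each class by a random counter of \emph{constant} size, in the spirit of approximate counting \cite{morris} and grid approximations in stochastic control \cite{kd}. Some of the counters will be wrong, and a policy optimized for them may exploit their errors. The main new step, Lemma \ref{lem:repair}, repairs such a policy at almost no cost.

\section{Problem Formulation}

Conditions in epoch $h=1,2,\ldots$ are described by the state $\sigma_h$ of a finite Markov chain, called the \textbf{environment}. Its initial state and transition matrix are part of the input, every state is reachable, and it evolves independently of the dispatcher and the agents. State $\sigma$ offers a set $\mathcal{T}(\sigma)$ of packages for the current epoch only. Packages in different states are regarded as different, and $n$ is their total number. A mission of $K$ epochs is modeled by including $h$ in the state, so that $N\ge K$. The environment is \textbf{terminating} if it almost surely reaches an absorbing end state with no packages. This includes discounted missions.

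There are $m$ agents, each carrying one package at a time. Agent $i$ survives each of the two legs of the trip for package $j$ with probability $\rho_{ij}$, independently of everything else. Delivering $j$ earns $r_j$, and losing $i$ costs $\theta_i$. At the start of an epoch, the dispatcher observes the environment and the surviving agents, and gives each survivor a \textbf{route}, which is an ordered list of available packages. Routes are disjoint. An agent follows its route until it finishes or is lost. The \textbf{risk} and \textbf{gain} of an attempt are
\begin{equation}
q_{ij}=1-\rho_{ij}^2,\qquad g_{ij}=\max\{0,\;r_j\rho_{ij}-\theta_iq_{ij}\}.
\label{eq:gq}
\end{equation}

The dispatcher may randomize. It may also \textbf{retire} an agent, by ending its route at a chosen point and never using it again. An attempt with negative expected net reward can be replaced by a coin flip that retires the agent with probability $q_{ij}$, so the truncation at zero in (\ref{eq:gq}) does not change the optimum. We therefore measure a policy by the expected sum of $g_{ij}$ over the attempts made. Our algorithm accepts arbitrary rational $g_{ij}\ge0$ and $q_{ij}\in[0,1]$, whether or not they have the form (\ref{eq:gq}).

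\begin{problem}[Risk-Aware Fleet Package Delivery (RFPD)]
Find an adaptive policy that maximizes the expected total gain. The optimal value is denoted by $\OPT$.
\end{problem}

Let $a_j$ be the probability that an agent reaches package $j$ on its route. For a terminating environment, the Bellman equation is
\begin{equation*}
V(\sigma,S)=\max_{\text{routes}}\Big[\sum_{i\in S}\sum_{j\text{ on route }i}a_jg_{ij}+E\,V(\sigma',S')\Big],
\end{equation*}
where $S$ ranges over all $2^m$ sets of survivors. To compare agents, let $\gamma_{ij}=g_{ij}/q_{ij}\in(0,\infty]$ whenever $g_{ij}>0$. Under (\ref{eq:gq}), this is the reward-to-risk ratio of \cite{whs} minus $\theta_i$.

\begin{definition}[Dominance and Width]
Agent $i$ \textbf{dominates} agent $i'$ if $g_{ij}\ge g_{i'j}$ and $\gamma_{ij}\ge\gamma_{i'j}$ for every $j$ with $g_{i'j}>0$. The \textbf{width} of the fleet is the largest size of a set of agents in which no agent dominates another.
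\end{definition}

Dominance is transitive. The width is one if $\rho_{1j}\ge\cdots\ge\rho_{mj}$ for all $j$ and $\theta_1\le\cdots\le\theta_m$. This covers agents that differ in any one of fragility, payload, range, price or date of entry into service, where $\rho_{ij}=0$ encodes an impossible trip. A union of $w$ such fleets has width at most $w$.

\begin{lemma}
Suppose every agent of one fleet is assigned its own dominating substitute in a second fleet. Then the second fleet can execute any policy for the first with the same expected gain.
\label{lem:sub}
\end{lemma}
\begin{proof}
Let $i$ substitute for $i'$. When $i'$ would attempt $j$, agent $i$ attempts it with probability $p=g_{i'j}/g_{ij}$, or $p=0$ if $g_{i'j}=0$. The expected gain is $g_{i'j}$, and the probability of loss is $pq_{ij}\le q_{i'j}$. A further coin retires $i$ at this point so that the probability of loss or retirement is exactly $q_{i'j}$. Either event is reported to the policy as the loss of $i'$. All coins can be flipped at the start of the epoch, so $i$ receives an ordinary route.
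\end{proof}

\section{Near-Optimal Package Delivery Plans}

We first simplify the fleet and relax its routes to fractional plans. We then solve a small Markov Decision Process (MDP) over these plans and convert its solution back into routes. Until Section \ref{sec:inf}, the environment is terminating. We fix $\varepsilon\in(0,1)$ and an upper bound $w$ on the width, and set
\begin{equation*}
\delta=\frac{1}{\lceil100/\varepsilon\rceil},\quad \eta=\delta^3,\quad \Lambda=M=\delta^{-4},\quad L=6w\delta^{-24}.
\end{equation*}

\subsection{Grouping of Agents}

\begin{lemma}
In polynomial time one can construct a fleet with at most $wL$ individual agents, called \textbf{leaders}, and $C=O(w\delta^{-1}\log m)$ \textbf{classes} of identical agents, whose sizes $m_c$ satisfy
\begin{equation}
\textstyle\sum_c 1/m_c\le\delta^{22}.
\label{eq:sizes}
\end{equation}
Its agents have distinct dominating substitutes in the original fleet, and its optimal value is at least $(1-\delta)\OPT$.
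\label{lem:group}
\end{lemma}
\begin{proof}
By Dilworth's theorem, the fleet splits into at most $w$ chains, which can be found by bipartite matching. Rank each chain from strongest to weakest. Ranks up to $L$ are leaders. Let $\ell_0=L$ and $\ell_t=\ell_{t-1}+\lfloor\delta\ell_{t-1}\rfloor$. For each $t\ge1$ such that rank $\ell_t$ exists, replace the agents with ranks in $(\ell_{t-1},\ell_t]$ by copies of the agent of rank $\ell_t$. These copies form a class, and each is dominated by the agent it replaces. Discard any agents that remain.

Class $t$ has at least $\frac{\delta}{2}(1+\frac\delta2)^{t-1}L$ members. This bounds $C$, and the reciprocal sizes in one chain sum to at most $6/(\delta^2L)$, which gives (\ref{eq:sizes}).

For the value, delete from the original chains all ranks in a uniformly random residue class modulo $1/\delta$. The remaining agents can run an optimal policy by simulating the deleted ones. Each agent remains with probability $1-\delta$, so some residue leaves a value of at least $(1-\delta)\OPT$. A remaining agent of rank $z$ now has rank $z'\le\min\{z,(1-\delta)z+1\}$. If $z'\le L$, the leader of rank $z'$ dominates it. Otherwise $z'\in(\ell_{t-1},\ell_t]$ for some $t$, and
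\begin{equation*}
\ell_t\le(1+\delta)z'\le z-\delta^2z+2\le z.
\end{equation*}
Thus class $t$ exists and its member in position $z'$ dominates the agent. Lemma \ref{lem:sub} completes the proof.
\end{proof}

From now on we work with the grouped fleet, while $\OPT$ continues to refer to the original one.

\subsection{Fractional Plans}

We describe a route by a bounded number of slots, each holding either one package or many packages of small risk.

\begin{definition}[Slots and Templates]
A \textbf{slot} is either a \textbf{single} or a \textbf{bundle}. It has a reach $s\in[\delta/2,1]$ and a risk $\beta\in[0,1]$, with $\beta\le\delta$ for a bundle. A \textbf{template} is a sequence of at most $\Lambda$ slots, possibly empty. Its first slot has reach $1$, and the successor of a slot $(s,\beta)$ has reach $s(1-\beta)$.

In a \textbf{class template}, $s$ and $s(1-\beta)$ are multiples of $\delta^6$ for every slot. In a \textbf{leader template} for agent $i$ in state $\sigma$, each single names a package $j\in\mathcal{T}(\sigma)$ and has risk $q_{ij}$. Each of its bundles has risk $t\eta q_{ij}$ for some $j\in\mathcal{T}(\sigma)$ and integer $0\le t\le n/\eta$.
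\end{definition}

The number $B$ of different slots in class templates satisfies $B+1\le\delta^{-13}$. There are at most $(B+1)^\Lambda$ class templates, and $(2n/\eta)^{O(\Lambda)}$ templates for each leader.

\begin{definition}[Fractional Plan]
A \textbf{fractional plan} chooses a template for each surviving leader, and a real number $y_{cP}\ge0$ of agents of class $c$ to follow each class template $P$. Every slot in a chosen leader template is an \textbf{option} $o$ with capacity $f_o=1$. Every pair of a class $c$ and a class slot is also an option, whose capacity $f_o$ is the sum over $P$ of $y_{cP}$ times the number of occurrences of the slot in $P$. We write $s_o,\beta_o$ for the slot's parameters and $g_{oj},q_{oj}$ for the gain and risk of its owner.

The plan also chooses $x_{oj}\ge0$ for $j\in\mathcal{T}(\sigma)$, subject to
\begin{align}
&\textstyle\sum_o x_{oj}\le1, \label{eq:pack}\\
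&\textstyle\sum_jx_{oj}\le f_o &&\text{for singles}, \label{eq:single}\\
&\textstyle\sum_jq_{oj}x_{oj}\le\beta_of_o,\quad x_{oj}\le f_o &&\text{for bundles}. \label{eq:bundle}
\end{align}
We allow $x_{oj}>0$ only if $q_{oj}\le\beta_o$ for a single, or $q_{oj}\le\eta$ for a bundle. If $o$ names $j$, then $x_{oj}=1$.
\end{definition}

The \textbf{reward} of a plan is $R(x)=\sum_{o,j}s_og_{oj}x_{oj}$. The loss probability of leader $i$ is $p_i=1-\prod_o(1-\beta_o)$, where the product is over its slots. The \textbf{usage} and \textbf{attrition} of class $c$ are
\begin{equation*}
u_c=\frac1{m_c}\sum_Py_{cP},\qquad d_c=\frac1{m_c}\sum_{o\text{ of }c}\sum_js_oq_{oj}x_{oj}.
\end{equation*}
Every option satisfies $\sum_jq_{oj}x_{oj}\le\beta_of_o$, and $\sum s\beta$ telescopes to at most $1$ along a template. Hence $d_c\le u_c$.

\begin{lemma}
Consider routes for one epoch with expected gain $G$. Suppose leader $i$ is lost with probability $p_i^*$, and class $c$ has $N_c$ agents available, of which $e_c$ are lost in expectation. Then some fractional plan has $R\ge(1-3\delta)G$, $p_i\le p_i^*$, $m_cu_c\le N_c$ and $m_cd_c\le e_c$.
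\label{lem:relax}
\end{lemma}
\begin{proof}
We treat each route separately and omit the agent's index. Remove packages with zero gain, and sort the rest by non-increasing $\gamma_j$. As in \cite[Lemma 1]{whs}, this does not decrease the gain: placing $j$ just before $j'$ rather than just after it changes the gain by a nonnegative multiple of $g_jq_{j'}-g_{j'}q_j$.

Next remove all packages with $a_j<\delta$. If the first of these has reach probability $a$ and ratio $\gamma$, then the removed part earns at most $\gamma a$ and the rest earns at least $\gamma(1-a)$. So at most a $\delta$ fraction of the gain is removed. None of these changes increases the probability of loss.

Make each package with $q_j>\eta$ a single. Cut each maximal run of other packages into bundles, closing a bundle as soon as the sum $Q$ of its risks exceeds $\eta$. Then $Q\le2\eta$. Each single or closed bundle multiplies the reach probability by at most $e^{-\eta}$, and any other bundle is last or precedes a single. There are therefore at most $2\eta^{-1}\ln(1/\delta)+3\le\Lambda$ pieces.

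Let $\hat a_t\ge\delta$ be the probability of reaching piece $t$, and let $\phi_t$ be the conditional probability of loss within it. For a bundle, $(1-\eta)Q\le\phi_t\le Q$. Set $x=1$ for the package of a single and $x=1-2\eta$ for each package of a bundle. A package $j$ in piece $t$ then satisfies $x\hat a_t\le a_j\le\hat a_t$.

For a class agent, let $s_1=1$, and let $s_{t+1}$ be $s_t(1-\phi_t)$ rounded down to a multiple of $\delta^6$. For every piece,
\begin{equation*}
\hat a_t\ge s_t\ge\hat a_t-\Lambda\delta^6\ge(1-\delta)\hat a_t\ge\delta/2.
\end{equation*}
Put $\beta_t=1-s_{t+1}/s_t\ge\phi_t$. For a bundle, $\beta_t\le2\eta+2\delta^5\le\delta$. This is a class template $P$, and we add $1$ to $y_{cP}$. Since $s_tx\le a_j$, the agent contributes at most $\sum_ja_jq_j$, its probability of loss, to $m_cd_c$.

For a leader, take $\beta_t=\phi_t$ for a single. For a bundle, round $(1-\eta)Q$ down to a multiple of $\eta$ times the largest risk in the bundle, taking $\beta_t=0$ if $Q=0$. Then $(1-2\eta)Q\le\beta_t\le\phi_t$. It follows that $s_t\ge\hat a_t$ and $p_i\le p_i^*$.

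In both cases (\ref{eq:pack})--(\ref{eq:bundle}) hold, and $R\ge(1-\delta)^2(1-2\eta)G\ge(1-3\delta)G$.
\end{proof}

The next lemma is an approximate converse.

\begin{lemma}
Consider a fractional plan, and suppose each class $c$ has at least $(u_c+\delta)m_c$ survivors. In expected time $N^{\poly(w/\varepsilon)}$ one can draw routes, and retire leaders after the epoch, so that:
\begin{enumerate}
\item the expected gain is at least $(1-5\delta)R$;
\item the leaders are lost or retired independently, with probabilities $p_i$;
\item the number $D_c$ of agents lost from class $c$ is at most $m_cd_c+\xi_c$, where $E\xi_c=0$ and $E\xi_c^2\le2m_cd_c$.
\end{enumerate}
\label{lem:round}
\end{lemma}
\begin{proof}
For each class, pass to a basic nonnegative solution $(y_{cP})_P$ with the same capacities and the same sum. It has at most $B+1$ nonzero entries. Give template $P$ to $\lceil y_{cP}\rceil$ agents. Every option now has at least $f_o$ physical copies. By (\ref{eq:sizes}), class $c$ has at least $\delta m_c-B-1\ge\delta m_c/2$ spare agents.

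Each package $j$ independently picks option $o$ with probability $(1-\delta)x_{oj}$, and otherwise picks nothing. A package that picks a bundle goes to a uniformly random copy of it. The packages that pick a given single are placed, in index order, into its copies taken in uniformly random order. Each leftover package receives its own spare agent. A class with too few spares is \emph{grounded}, meaning that all its agents stay at the depot for this epoch.

Agents visit their slots in order. Given the placement, let $a_j$ be the probability of reaching $j$, ignoring grounding. On class routes, we reduce the probability of attempting $j$ to exactly $\min\{a_j,s_o\}$, where $o$ is the option that $j$ picked. To do so, go along the route and delete each package by an independent coin of suitable bias. Such a bias exists because earlier deletions can only increase the probability of reaching $j$.

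\emph{Gain.} Condition on $j$ picking $o$, and suppose first that $o$ belongs to class $c$. The number of other packages picking a single $o'$ has mean and variance at most $f_{o'}$, so its expected excess over $f_{o'}$ is at most $\sqrt{f_{o'}}$. The capacities of the class sum to at most $\Lambda m_c$. The expected number of leftovers is thus at most $1+\sqrt{B\Lambda m_c}$. By Markov's inequality and $m_c\ge\delta^{-22}$, the class is grounded with probability at most $4\delta^{3/2}\le\delta$.

Now let $o$ be any option and fix a copy of it. Let $H$ be the sum of the risks $\beta$ of the preceding bundles in its template. Then $e^{-H}\ge s_o$, so $H\le\ln(2/\delta)$. Let $X$ be the sum of $-\ln(1-q)$ over all packages other than $j$ placed in those bundles, or in this copy if it is a bundle. Each preceding single is survived with probability at least $1-\beta$. Hence, if $j$ is placed in this copy, then $a_j\ge s_oe^{H-X}$.

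The variable $X$ is a sum of independent terms in $[0,2\eta]$, and (\ref{eq:bundle}) gives $EX\le(1+2\eta)(H+\delta)$. Since $\delta\le1/100$,
\begin{equation*}
EX\le H+2\delta,\qquad \mathrm{Var}\,X\le2\eta\,EX\le\delta^2.
\end{equation*}
Therefore $E\max\{X-H,0\}\le3\delta$. Given the choices of the other packages, $j$ either receives a uniformly random copy or is a leftover with $a_j=1$. It follows that $E\min\{a_j,s_o\}\ge(1-3\delta)s_o$. Allowing for grounding, $j$ is attempted with conditional probability at least $(1-4\delta)s_o$. Multiplying by $(1-\delta)x_{oj}g_{oj}$ and summing proves the first claim.

\emph{Leaders.} Draw in advance, for each placed package, whether an attempt at it would lose the agent. Call the package \emph{fatal} if so. A leader is lost exactly when its route contains a fatal package. A named package is placed and fatal with probability at most the risk of its slot, independently of all other packages.

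For an unnamed package $j$ and a leader bundle $o$, put $\pi_{oj}=q_{oj}x_{oj}$. The events that $j$ is placed in $o$ and is fatal are disjoint over $o$ and have probabilities $(1-\delta)\pi_{oj}$. For comparison, mark each such pair $(o,j)$ independently with probability $\pi_{oj}$. Since $\sum_o\pi_{oj}\le\eta$, the probability that $(o,j)$ is the only marked pair for $j$ is at least $(1-\eta)\pi_{oj}$. We can therefore couple the two experiments, independently over $j$, so that every fatal placement is marked. Bundle $o$ contains a mark with probability at most $\beta_o$, independently of the other slots.

Thus the set of lost leaders can be coupled to lie inside a random set that contains each leader $i$ independently with probability $p_i$. The probability that no leader in a set $U$ is lost is
\begin{equation*}
\textstyle\prod_j\big(1-(1-\delta)\sum_{o\text{ of }U}q_{oj}x_{oj}\big),
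\end{equation*}
so inclusion--exclusion gives the law of the lost set. A coupling is then found by solving a transportation problem on subsets of leaders. After the epoch, sample the larger set conditionally on the lost set and retire the difference.

\emph{Classes.} Let $Z$ be the sum of $s_oq_{oj}$ over the packages $j$ that picked an option $o$ of class $c$. It is a sum of independent terms in $[0,1]$, with $EZ\le m_cd_c$. Given the placement, agents are lost independently, and the conditional mean $Y$ of $D_c$ is at most $Z$. Take $\xi_c=(D_c-Y)+(Z-EZ)$. Then $D_c\le EZ+\xi_c$. The two terms of $\xi_c$ are centered and uncorrelated, and each has variance at most $EZ$.
\end{proof}

\subsection{The Fluid Problem}

We now let each class shrink by its expected attrition.

\begin{definition}[Fluid Problem]
In each epoch, the controller observes the environment and the surviving leaders, chooses a fractional plan, and earns $R$. Leaders are lost independently with probabilities $p_i$. A policy, which may be randomized and depend on the history, has \textbf{budget} $\alpha$ if almost surely
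\begin{equation}
u_{c,h}+\sum_{h'<h}d_{c,h'}\le\alpha\qquad\text{for all $c$ and $h$}.
\label{eq:budget}
\end{equation}
Let $F$ be the supremum of the expected total reward over policies with budget $1$.
\end{definition}

The value $F$ is finite because the environment has finite expected duration. We will use two simple facts. First, \emph{scaling} all class variables by $\lambda\le1$ multiplies the budget by $\lambda$ and retains at least a $\lambda$ fraction of the reward. Second, since $d_c\le u_c$, inequality (\ref{eq:budget}) remains true forever if it holds up to some epoch and class $c$ is not used afterwards.

Let $\bs=(\sigma_1,\sigma_2,\ldots)$ be the whole path of the environment. Conditioning on $\bs$ does not affect the agents' failure coins or the controller's coins. We will apply Kolmogorov's inequality for martingale differences $\xi_h$,
\begin{equation}
P\Big(\sup_h|\xi_1+\cdots+\xi_h|>a\Big)\le a^{-2}\sum_hE\xi_h^2,
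\label{eq:kol}
\end{equation}
under this conditioning. A stopping time $\tau$ is \textbf{rare} if $P(\tau<\infty\mid\bs)\le\delta$ for every path. Here the event $\{\tau=h\}$ is decided before the outcomes of epoch $h$ are drawn, from the history and any auxiliary simulations.

Call a control problem driven by the environment \textbf{regular} if it has three properties. Rewards are nonnegative. Idling consumes nothing. After any history ending in state $\sigma$, no policy earns more than the optimal value $V(\sigma)$ of the problem started afresh in $\sigma$. RFPD and the fluid problem with budget $1$ are regular, since a controller with more resources can imitate one with fewer.

\begin{lemma}
In a regular problem, the expected reward of any policy from a rare stopping time onward is at most $\delta V(\sigma_1)$.
\label{lem:rare}
\end{lemma}
\begin{proof}
Let $A_h=P(\tau=h\mid\bs)$. This depends only on $\sigma_1,\ldots,\sigma_h$, and $\sum_hA_h\le\delta$. The reward in question is at most $E\sum_hA_hV(\sigma_h)$. Another controller can draw $U$ uniformly from $(0,\delta)$, idle until the first $h$ with $A_1+\cdots+A_h\ge U$, and then start afresh. It earns arbitrarily close to $E\sum_h(A_h/\delta)V(\sigma_h)$, so this quantity is at most $V(\sigma_1)$.
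\end{proof}

\begin{lemma}
$F\ge(1-6\delta)\OPT$.
\label{lem:fluid}
\end{lemma}
\begin{proof}
Run an optimal policy for the grouped fleet. Let $D_{c,h}$ be the number of agents that class $c$ loses in epoch $h$, and let $e_{c,h}$ be its mean given the past and the routes. Given $\bs$, the variables $e_{c,h}-D_{c,h}$ are martingale differences with conditional variances at most $e_{c,h}$. Moreover $E[\sum_he_{c,h}\mid\bs]=E[\sum_hD_{c,h}\mid\bs]\le m_c$. Let $\tau$ be the first epoch $h$ such that $\sum_{h'<h}(e_{c,h'}-D_{c,h'})>\delta m_c$ for some $c$. By (\ref{eq:sizes}) and (\ref{eq:kol}), $\tau$ is rare.

A fluid policy can simulate this run, play the plans of Lemma \ref{lem:relax} before $\tau$, and idle afterwards. It simulates class losses with its own coins. A leader lost in the fluid problem is declared lost in the simulation, and an additional independent coin raises the probability of this declaration from $p_i$ to $p_i^*$. Leaders declared lost are not used again. For $h<\tau$,
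\begin{equation*}
u_{c,h}+\sum_{h'<h}d_{c,h'}\le1+\frac1{m_c}\sum_{h'<h}(e_{c,h'}-D_{c,h'})\le1+\delta.
\end{equation*}
By Lemmas \ref{lem:group}, \ref{lem:relax} and \ref{lem:rare}, the reward is at least $(1-\delta)^2(1-3\delta)\OPT$. Scaling by $1/(1+\delta)$ gives the claim.
\end{proof}

\subsection{A Markov Decision Process of Polynomial Size}

We record the size of each class by an integer between $0$ and $M$. The constant $M$ does not depend on the fleet or the horizon.

\begin{definition}[Counter Problem]
A state is a triple $(\sigma,S,k)$, where $S$ is the set of surviving leaders and $k\in\{0,\ldots,M\}^C$. Initially all leaders are alive and every $k_c=M$. An action consists of a fractional plan with $u_c\le k_c/M$ for all $c$, an integer vector $0\le b\le k$, and a distribution $\nu$ on the vectors $\Delta\in b+\{0,1\}^C$ with $\Delta\le k$, such that
\begin{equation*}
E_\nu\Delta_c=Md_c\qquad\text{for all }c.
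\end{equation*}
The reward is $R$. Leaders are lost as in the fluid problem, and $k$ becomes $k-\Delta$ for an independent draw $\Delta\sim\nu$. Let $W$ be the optimal value.
\end{definition}

This problem is regular, because an action available at $k$ is also available at every $k'\ge k$. Since $\Delta_c$ is supported on two consecutive nonnegative integers, $\mathrm{Var}\,\Delta_c\le Md_c$. Letting the controller choose the joint law $\nu$ makes the Bellman maximization linear.

\begin{lemma}
The value $W$ and an optimal deterministic stationary policy can be computed in time $N^{\poly(w/\varepsilon)}$.
\label{lem:solve}
\end{lemma}
\begin{proof}
We have $(M+1)^C=m^{O(w\delta^{-1}\log(1/\delta))}$, and there are at most $wL$ leaders. So the number of states, and the number of choices of $b$ and the leader templates, are $N^{\poly(w/\varepsilon)}$. For each such choice, the feasible triples $(x,y,\nu)$ form a polytope with a description of that size. The reward and the transition probabilities are linear on this polytope, so its vertices suffice as actions.

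We obtain a finite MDP in which every policy terminates almost surely. For such an MDP, the optimal values are the least solution of the inequalities ``value $\ge$ reward $+$ expected next value'' with value zero at termination, and actions attaining equality are optimal \cite{bert}. This is a linear program with $N^{\poly(w/\varepsilon)}$ variables, whose inequalities each have encoding length $N^{\poly(w/\varepsilon)}$. A violated inequality can be found by maximizing over each of the polytopes above. The polynomial equivalence of separation and optimization \cite{gls} gives the values, and one more maximization per state gives the policy.
\end{proof}

\begin{lemma}
$W\ge(1-2\delta)F$. In particular, $F\le2W$.
\label{lem:counter}
\end{lemma}
\begin{proof}
Take a fluid policy with budget $1$, scale it by $1-\delta$, and run it. Using fresh independent coins, round each $Md_{c,h}$ to an adjacent integer $\Delta_{c,h}$ with the same mean. In the counter problem, play the same plans and decrements, except that class $c$ is permanently left unused from the first epoch with $u_{c,h}>k_c/M$. Until then $\lceil Md_{c,h}\rceil\le k_c$, so the actions are feasible.

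If class $c$ is dropped in epoch $h$, then (\ref{eq:budget}) with $\alpha=1-\delta$ gives $\sum_{h'<h}(\Delta_{c,h'}-Md_{c,h'})>\delta M$. The run of the fluid policy does not depend on the rounding coins. Conditionally on that entire run, (\ref{eq:kol}) bounds the probability of dropping $c$ by $M/(\delta M)^2=\delta^2$. Each term of the reward is therefore kept with probability at least $1-\delta^2$, and $W\ge(1-\delta^2)(1-\delta)F$.
\end{proof}

\subsection{Repairing the Counters}

The converse of Lemma \ref{lem:counter} is harder. A counter may remain high after its class is exhausted, and an optimal counter policy may assign its most valuable packages to exactly these classes. A union bound over all classes would require $M$ to grow with $m$, and the MDP would no longer have polynomial size.

Instead, we simulate many runs in the same environment and reassign the affected packages according to the average run. Acting on a conditional average resembles posterior matching \cite{kmps}. Packages that are often affected can be reassigned with little extra capacity. Packages that are seldom affected must contribute little, since otherwise a separate policy could earn more than $F$ from them alone.

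\begin{lemma}
There is a fluid policy with budget $1-2\delta$ and expected reward at least $(1-9\delta)W$. Given the policy of Lemma \ref{lem:solve}, it needs expected time $N^{\poly(w/\varepsilon)}$ per epoch.
\label{lem:repair}
\end{lemma}
\begin{proof}
Run $J=6(C+1)\delta^{-5}$ replicas of the optimal counter policy on the observed environment. Replica 1 uses the actual leader losses of the fluid problem. All other outcomes are simulated. If the fluid policy stops, we continue all replicas by simulation for the analysis. Given $\bs$, the replicas are independent and identically distributed.

\emph{Overdrawn classes.} Fix a replica and a class $c$. Call the class \emph{overdrawn} from the first epoch $h$ with
\begin{equation}
k_{c,h}/M+\sum_{h'<h}d_{c,h'}>1+\delta
\label{eq:over}
\end{equation}
onward. Let $I_h$ indicate that it is overdrawn in epoch $h$, and let $I=\sup_hI_h$. Until (\ref{eq:tau}), all probabilities and expectations are conditional on $\bs$.

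The decrements sum to at most $M$. Hence, given the history at the start of any epoch, the expected sum of $d_{c,h}$ from that epoch onward is at most $1$. Condition (\ref{eq:over}) says that $\sum_{h'<h}(Md_{c,h'}-\Delta_{c,h'})>\delta M$, so (\ref{eq:kol}) gives $EI\le\delta^2$. Applying the bound on future attrition at the first overdrawn epoch gives $E\sum_hI_hd_{c,h}\le\delta^2$. Also,
\begin{equation*}
E\Big(\sum_hd_{c,h}\Big)^2\le2E\sum_hd_{c,h}\sum_{h'\ge h}d_{c,h'}\le2.
\end{equation*}
Thus $Y_c=I+\sum_hI_hd_{c,h}$ has $EY_c\le2\delta^2$ and $EY_c^2\le6$. Let $\bar Y_c$ be its average over the replicas. By Chebyshev's inequality, the probability that $\bar Y_c>3\delta^2$ for some $c$ is at most $6C/(J\delta^4)\le\delta$.

In each epoch, split the plan of each replica into the part $(x'',y'')$ that belongs to its overdrawn classes and the remainder $(x',y')$. Let $(\bar x,\bar y)$ be the average of $(x'',y'')$ over all replicas, with usage $\bar u_c$ and attrition $\bar d_c$. Let $\tau$ be the first epoch $h$ such that
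\begin{equation}
\bar u_{c,h}+\sum_{h'<h}\bar d_{c,h'}>3\delta^2\quad\text{for some }c.
\label{eq:tau}
\end{equation}
Usages are at most $1$, so the left side is at most $\bar Y_c$. Hence $\tau$ is rare.

\emph{The policy.} From here on, primed variables refer to replica 1. Put $\omega_j=\sum_ox''_{oj}$ and $\bar\omega_j=\sum_o\bar x_{oj}$. Before $\tau$, use the leader templates of replica 1 and play
\begin{equation}
y=y'+\frac{\bar y}{\delta},\qquad x_{oj}=x'_{oj}+\frac{\omega_j\,\bar x_{oj}}{\max\{\bar\omega_j,\delta\}}.
\label{eq:repair}
\end{equation}
From $\tau$ onward, idle.

The second term of $x_{oj}$ sums over $o$ to at most $\omega_j$, so (\ref{eq:pack}) holds. That term is also at most $\bar x_{oj}/\delta$. For class options, (\ref{eq:single}) and (\ref{eq:bundle}) are homogeneous linear inequalities in $(x,y)$ and remain true when $x$ decreases. So (\ref{eq:repair}) is a fractional plan. Its first part has budget $1+\delta$, by (\ref{eq:over}) and $u_c\le k_c/M$. Its second part has budget $3\delta$, by (\ref{eq:tau}). The total budget is $1+4\delta$.

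\emph{The reward.} Let $R_j(\bar x)=\sum_os_og_{oj}\bar x_{oj}$. The quantities $\tau$, $\bar x$ and $\bar\omega$ are symmetric in the replicas. By exchangeability, we may therefore replace $\omega_j$ by $\bar\omega_j$ when computing the expected reward of (\ref{eq:repair}). The second part thus earns at least
\begin{equation*}
E\sum_{h<\tau}R(\bar x)-\Phi,\quad\text{where }\ \Phi=E\sum_{h<\tau}\ \sum_{j:\,\bar\omega_j<\delta}R_j(\bar x).
\end{equation*}
Exchangeability also gives $E\sum_{h<\tau}R(\bar x)=E\sum_{h<\tau}R(x'')$. Hence the whole policy earns at least
\begin{equation*}
E\sum_{h<\tau}R(x'+x'')-\Phi\ \ge\ (1-\delta)W-\Phi,
\end{equation*}
by Lemma \ref{lem:rare} applied to replica 1 in the counter problem.

To bound $\Phi$, consider a different fluid policy. It simulates all $J$ replicas and keeps its own leaders idle. Before $\tau$, it plays $y=\bar y/\delta$, with $x_{oj}=\bar x_{oj}/\delta$ if $\bar\omega_j<\delta$ and $x_{oj}=0$ otherwise. Afterwards it idles. These plans satisfy (\ref{eq:pack}) precisely because $\bar\omega_j<\delta$, and they satisfy the other constraints as before. This policy has budget $3\delta\le1$ and earns $\Phi/\delta$. Therefore $\Phi\le\delta F\le2\delta W$.

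So (\ref{eq:repair}) earns at least $(1-3\delta)W$. Scaling it by $(1-2\delta)/(1+4\delta)\ge1-6\delta$ gives the stated budget and reward.

Finally, the policy stores only the replicas' states, their overdrawn classes, and the sums in (\ref{eq:over}) and (\ref{eq:tau}) until these cross their thresholds. The sums are bounded. Their terms come from $N^{\poly(w/\varepsilon)}$ precomputed plans, so they have a common denominator of that bit length. This gives the time bound.
\end{proof}

Algorithm \ref{alg} assembles these steps.

\begin{algorithm}[h!]
\SetAlgoLined
\KwIn{A terminating instance of RFPD of width at most $w$, and $\varepsilon\in(0,1)$}
Group the fleet by Lemma \ref{lem:group}\;
Solve the counter problem by Lemma \ref{lem:solve}\;
\For{each epoch}{
 Obtain a fractional plan from the fluid policy of Lemma \ref{lem:repair}\;
 \If{some class $c$ has fewer than $(u_c+\delta)m_c$ survivors}{Stop dispatching permanently\;}
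 Draw routes by Lemma \ref{lem:round} and execute them with the substitutes of Lemma \ref{lem:sub}\;
 Report the lost and retired leaders to the fluid policy\;
}
\caption{Near-Optimal Solution to RFPD}
\label{alg}
\end{algorithm}

\begin{theorem}
Consider an instance of RFPD with a terminating environment and width at most $w$. The expected gain of Algorithm \ref{alg} is at least $v=(1-16\delta)W$, and
\begin{equation*}
(1-\varepsilon)\OPT\le v\le\OPT.
\end{equation*}
The preprocessing, which computes $v$, is deterministic and takes time $N^{\poly(w/\varepsilon)}$. Each epoch takes expected time $N^{\poly(w/\varepsilon)}$.
\label{thm:main}
\end{theorem}
\begin{proof}
Let $\tau$ now denote the epoch in which the test on survivors stops the algorithm. For the analysis, continue the fluid policy by simulation from then on. By the second part of Lemma \ref{lem:round}, its run has the same law as in the fluid problem.

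Let $\xi_{c,h}$ be the variables in the third part of that lemma, with $\xi_{c,h}=0$ for $h\ge\tau$. Given $\bs$, they are martingale differences whose variances sum to at most $2m_c$. Since the fluid policy has budget $1-2\delta$, the number of survivors of class $c$ at the start of an epoch $h\le\tau$ is at least
\begin{equation*}
m_c-\sum_{h'<h}(m_cd_{c,h'}+\xi_{c,h'})\ge(u_{c,h}+2\delta)m_c-\sum_{h'<h}\xi_{c,h'}.
\end{equation*}
Stopping therefore requires the last sum to exceed $\delta m_c$ for some $c$. By (\ref{eq:sizes}) and (\ref{eq:kol}), this has conditional probability at most $\sum_c2/(\delta^2m_c)\le\delta$. So $\tau$ is rare.

By Lemmas \ref{lem:rare}, \ref{lem:counter} and \ref{lem:repair}, the fluid policy earns at least $(1-9\delta)W-\delta F\ge(1-11\delta)W$ before $\tau$. Lemmas \ref{lem:round} and \ref{lem:sub} turn this into an expected gain of at least $(1-5\delta)(1-11\delta)W\ge v$ for the original fleet. In particular, $v\le\OPT$. Lemmas \ref{lem:fluid} and \ref{lem:counter} give $W\ge(1-8\delta)\OPT$, so $v\ge(1-24\delta)\OPT\ge(1-\varepsilon)\OPT$. The time bounds follow from Lemmas \ref{lem:round}, \ref{lem:solve} and \ref{lem:repair}.
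\end{proof}

These time bounds do not depend on the expected duration of the mission, which may be exponential in $N$. Taking $q_{ij}=1$ and at most one package per epoch gives the following consequence.

\begin{corollary}
Consider edge-weighted online bipartite matching with arrivals generated by an explicit terminating Markov chain. Suppose the weight vectors of the offline vertices can be partitioned into a fixed number of chains under the coordinatewise order. Then the optimal online policy admits a PTAS.
\end{corollary}

\subsection{Infinite Horizon Package Delivery}
\label{sec:inf}

We now allow an environment that never terminates. If $g_{ij}>0=q_{ij}$ for a package of some recurrent state, then $\OPT=\infty$, so we exclude this case. The following lemma extends the infinite horizon solution of \cite{whs} to a fleet.

\begin{lemma}
Let $\Gamma$ be a recurrent class of the environment. Let $G_i$ be the largest $\gamma_{ij}$ over the packages of $\Gamma$ with $g_{ij}>0$, or $0$ if there are none. Once the environment enters $\Gamma$ with survivors $S$, the optimal remaining gain is $\sum_{i\in S}G_i$.
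\label{lem:inf}
\end{lemma}
\begin{proof}
Every attempt of agent $i$ has $g_{ij}\le G_iq_{ij}$. The expected sum of $q_{ij}$ over its attempts is the probability that it is lost, so it earns at most $G_i$. Conversely, use the agents with $G_i>0$ one at a time. Send the current agent on its best package whenever that package appears, until the agent is lost. The package appears infinitely often, so the agent makes $1/q_{ij}$ attempts in expectation, earns $G_i$, and is lost in finite time.
\end{proof}

\begin{corollary}
The approximation guarantee and time bounds of Theorem \ref{thm:main} can be achieved for every instance of RFPD with width at most $w$ and $\OPT<\infty$.
\label{cor:inf}
\end{corollary}
\begin{proof}
Replace each recurrent class by one state followed by the end state. The new state offers $m$ packages, each with gain $G_i$ and risk $1$ for agent $i$. By Lemma \ref{lem:inf}, the optimum is unchanged. If $i$ dominates $i'$, then $G_i\ge G_{i'}$, so the width does not increase. Run Algorithm \ref{alg} on the new instance, and switch to the policy of Lemma \ref{lem:inf} when a recurrent class is entered.
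\end{proof}

\section{Limits of Approximation}

We use the following result of Papadimitriou, Pollner, Saberi and Wajc \cite[Theorem 1.1]{ppsw}. There are $m$ bins and a fixed sequence of balls, each of which arrives independently with a known probability. An arriving ball $t$ may be matched immediately to a free bin $i$, earning a known weight $a_{it}\ge0$. Let $V$ be the optimal online expected weight. For some constant $\alpha<1$, it is PSPACE-hard to compute a number in $[\alpha V,V]$, even if the weights and inverse arrival probabilities are polynomially bounded.

\begin{theorem}
Consider the task of computing a number in $[(1-\varepsilon)\OPT,\OPT]$ for RFPD.
\begin{enumerate}
\item For some constant $\varepsilon>0$, the task is PSPACE-hard on fleets of pairwise incomparable agents.
\item Unless $\mathrm{P}=\mathrm{PSPACE}$, it cannot be done in time polynomial in $N$ and $1/\varepsilon$, even for width one.
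\end{enumerate}
Both statements hold for data of the form (\ref{eq:gq}) with $\theta_i=0$, a finite horizon, and at most one package per epoch, appearing independently at random.
\label{thm:hard}
\end{theorem}
\begin{proof}
Normalize the largest weight to $1$. Then $\lambda\le V\le m$, where the smallest arrival probability $\lambda$ is inverse polynomial. Put $\mu=(1-\alpha)/2$. An estimate of $V$ with error at most $\mu V$, divided by $1+\mu$, lies in $[\alpha V,V]$. It therefore suffices to produce such an estimate. Let bins be agents and balls be packages, and take all risks equal to $1$ for the moment.

For the first statement, set $g_{it}=a_{it}$. Append $m$ epochs, the $i$-th of which offers a package with gain $\mu\lambda/(2m)$ for agent $i$ and gain $0$ for the others. The agents are now pairwise incomparable, and the optimum lies in $[V,V+\mu\lambda/2]$.

For the second statement, set $g_{it}=a_{it}+i$. Append $m$ epochs, each of which offers a package with gain $i$ for agent $i$. Agent $i+1$ dominates agent $i$, so the width is one. Each agent makes at most one attempt, and can always make one at the end. Hence the optimum is $V+m(m+1)/2$.

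To obtain the form (\ref{eq:gq}), take $\theta_i=0$, $r_j=1/\zeta$ and $\rho_{ij}=\zeta g_{ij}$ for a small $\zeta>0$. The gains are unchanged. A larger gain now comes with a smaller risk, so dominance is unchanged as well. The optimum does not decrease, since survivors can be retired. With $K$ epochs and gains at most $m+1$, the probability that some attempt is survived is at most $K\zeta^2(m+1)^2$. The optimum therefore increases by at most $K^2\zeta^2(m+1)^3$. An inverse polynomial $\zeta$ makes this at most $\mu\lambda/2$.

In the first instance, accuracy $\varepsilon=\mu$ gives the required estimate. In the second, $\OPT\le3m^2$. So accuracy $\varepsilon=\mu\lambda/(3m^2)$ gives the required estimate after $m(m+1)/2$ is subtracted.
\end{proof}

\begin{corollary}
Let $\mathcal{P}$ be a family of dominance relations closed under relabeling and deleting agents, and assume $\mathrm{P}\ne\mathrm{PSPACE}$. On instances of RFPD with a finite optimum and a dominance relation in $\mathcal{P}$, the value $\OPT$ has a PTAS if and only if the widths in $\mathcal{P}$ are bounded.
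\end{corollary}
\begin{proof}
If the widths are bounded, apply Corollary \ref{cor:inf}. Otherwise $\mathcal{P}$ contains the relation of $m$ pairwise incomparable agents for every $m$, and the first part of Theorem \ref{thm:hard} applies.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

We have studied risky package delivery over multiple epochs by a heterogeneous fleet in a finite Markov environment. When the dominance order has bounded width, an MDP of polynomial size yields a policy within any fixed accuracy of a finite adaptive optimum. Unless $\mathrm{P}=\mathrm{PSPACE}$, the width restriction cannot be removed from the scheme for the optimal value, and its dependence on the accuracy cannot be made polynomial.

The exponent in our running time is very large, so the algorithm establishes tractability and is not meant for direct use. It would be valuable to know whether time $f(w,\varepsilon)N^{O(1)}$ is possible. Our lower bounds use random demand, and they do not settle the case in which the same packages appear in every epoch. Agents that carry several packages along a tour of a general graph are another natural direction.

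\begin{thebibliography}{99}

\bibitem{adps} A. Agnetis, P. Detti, M. Pranzo, and M. S. Sodhi. Sequencing unreliable jobs on parallel machines. \emph{Journal of Scheduling}, 12:45--54, 2009.

\bibitem{al} A. Agnetis and T. Lidbetter. The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines. \emph{Operations Research Letters}, 48(4):405--409, 2020.

\bibitem{anss} N. Anari, R. Niazadeh, A. Saberi, and A. Shameli. Linear programming based near-optimal pricing for laminar Bayesian online selection. arXiv:1807.05477.

\bibitem{bert} D. P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, Vols. I and II. Athena Scientific, 1995.

\bibitem{bdpsw} M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. arXiv:2407.15285.

\bibitem{dp} I. DeHaan and K. Pashkovich. Matroid Bayesian online selection. arXiv:2406.00224.

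\bibitem{fknrs} Y. Fairstein, A. Kulik, J. Naor, D. Raz, and H. Shachnai. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{jiang} J. Jiang. Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

\bibitem{tso} S. Jorgensen, R. H. Chen, M. B. Milam, and M. Pavone. The team surviving orienteers problem: routing teams of robots in uncertain environments with survival constraints. \emph{Autonomous Robots}, 42(4):927--952, 2018.

\bibitem{kmps} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

\bibitem{kd} H. J. Kushner and P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 2nd edition, 2001.

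\bibitem{morris} R. Morris. Counting large numbers of events in small registers. \emph{Communications of the ACM}, 21(10):840--842, 1978.

\bibitem{ppsw} C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. In \emph{ACM Conference on Economics and Computation}, 2021. arXiv:2102.10261.

\bibitem{whs} B. Wilson, J. Hudack, and S. Sundaram. Planning for package deliveries in risky environments over multiple epochs. arXiv:2110.09917.

\end{thebibliography}

\end{document}
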